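\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tz}{\tilde z}
\newcommand{\tw}{\tilde w}

\begin{document}
\title{The exact asymptotic cost of proximal restarts\\ in accelerated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
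\maketitle

\begin{abstract}
Liang's restart accelerated gradient method places one accelerated loop inside another and retains the optimal order of complexity. This paper determines the best leading constant of such schemes for unconstrained $L$-smooth convex minimization in high dimension. We consider deterministic methods whose inner queries differ from the current prox center by a combination of past gradients with total weight at most the prox stepsize. The centers are arbitrary. If such a method uses $N$ gradients, $o(N)$ centers, and stepsizes that sum to $o(N^2/L)$, then its worst-case error from initial distance $d_0$ is at least $(4-o(1))Ld_0^2/N^2$. This is four times the unrestricted optimum, and the constant $4$ is best possible. We also find the asymptotic minimax error for any fixed number of nested loops with prescribed lengths and with stepsizes at most quadratic in the cycle lengths. When all loops are long, each additional loop doubles the number of gradients required.
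\end{abstract}

\section{Introduction}\label{sec:intro}

Accelerated gradient methods are the standard tool for the problem
\begin{equation}\label{eq:prob}
f_*:=\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is convex and $L$-smooth and has a minimizer within distance $d_0$ of the initial point. We say that a method has \emph{leading constant} $\alpha$ if it is guaranteed to find an $\eps$-solution with $(\alpha+o(1))\sqrt L d_0/\sqrt{\eps}$ gradients. Nesterov's method \cite{nesterov} and its composite version FISTA \cite{fista} have leading constant $\sqrt2$. The optimized gradient method (OGM) \cite{dt,kf} has leading constant $1$, and Drori \cite{drori} proved that no deterministic first-order method does better in high dimension.

Acceleration can also be organized as a double loop, in which an outer accelerated proximal point method \cite{guler,catalyst,ms} calls an inner first-order subroutine. Liang \cite{liang} takes the A-HPE framework of Monteiro and Svaiter \cite{ms} as the outer loop and restarts an accelerated composite gradient (ACG) method at every prox center. This restart ACG method has the optimal order of complexity for every prox stepsize $\lam\in[1/L,d_0^2/\eps]$. Away from the ends of that range, the estimates of \cite{liang} give the leading constant $4\sqrt3$. Burns and Liang \cite{bl} remove the regularization from the inner loop, and their estimates give $2\sqrt2$. Paper \cite{lmz} uses a bundle subroutine in the same framework. Paper \cite{liang} also argues, on qualitative grounds, that multi-step implementations of A-HPE should be preferred to single-step ones such as FISTA.

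The lower bounds we know of do not say whether the larger constants come from the analysis or from the double loop itself. The bound of \cite{drori} applies to all methods alike. Recent bounds for gradient descent \cite{jh} and the heavy-ball method \cite{mz} restrict the form of every step. The tight analyses of inexact proximal methods in \cite{btb} treat the subroutine as an oracle and do not count its gradients.

Our main contribution is a lower bound that separates double loops from single loops. We consider deterministic methods whose queries split into \emph{cycles}. Within a cycle, each query differs from a fixed center by a combination of past gradients whose total weight is at most the stepsize of the cycle. The centers, stopping rules, and output are arbitrary, and no inexactness criterion is imposed. Theorem~\ref{thm:double} shows that with $N$ gradients, $o(N)$ cycles, and total stepsize $o(N^2/L)$, the worst-case error is at least $(4-o(1))Ld_0^2/N^2$. Consequently, for $1/L\ll\lam\ll d_0^2/\eps$, no subroutine of this kind brings the leading constant of restart ACG below $2$. The value $2$ is attained with OGM as the subroutine and relative tolerance $1$ (Corollary~\ref{cor:acg}). The lower bound carries over to the composite problems of \cite{liang}, which include \eqref{eq:prob}. The matching upper bound is proved only for \eqref{eq:prob}.

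Our second contribution is the exact dependence on the length and the number of loops. For $m$ nested loops of prescribed lengths $T_1,\dots,T_m$, with gradient queries only and stepsizes at most quadratic in the cycle lengths, Theorem~\ref{thm:nested} shows that the minimax error is
\[
(1-o(1))\,\frac{Ld_0^2}{4\,\theta_{T_1}^2\cdots\theta_{T_m}^2}\qquad\text{as } T_2,\dots,T_m\to\infty,
\]
where $\theta_k\sim k/2$ is Nesterov's sequence. The innermost length $T_1$ may stay bounded. Thus A-HPE is an asymptotically optimal outer loop in this class, and $m$ long loops need $2^{m-1}$ times as many gradients as one.

The upper bounds combine two known ideas. An accelerated run certifies the A-HPE criterion with tolerance $1$ \cite[Lemma 3.3]{bl}, and OGM has the form of G\"uler's second accelerated proximal point method \cite{guler} (see \cite{btb,dst}). The lower bounds use a resisting oracle \cite{ny} for a smoothed maximum of affine functions \cite{gn}, together with the sequence of levels found by Drori \cite[Definition 3.2]{drori}. The new ingredient is Proposition~\ref{prop:clock}, which tilts these levels along a coordinate that is almost constant during each cycle.

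\subsection{Basic definitions and notation}\label{subsec:notation}

The initial point is the origin. A \emph{method} is a deterministic algorithm that knows $L$, $d_0$, and $n$, queries $f$, and outputs a point $\hat x$. A \emph{gradient query} at $x$ returns $(f(x),\nabla f(x))$, and a \emph{value query} returns $f(x)$. A method makes only finitely many value queries in a row. Its \emph{worst-case error} is the supremum of $f(\hat x)-f_*$ over all $n$ and all $f$ as in \eqref{eq:prob}. We write $\cE(\mathcal C)$ for the infimum of the worst-case error over a class $\mathcal C$ of methods.

Let $\theta_0=0$ and $\theta_k=\big(1+\sqrt{1+4\theta_{k-1}^2}\big)/2$. The increments $\theta_k-\theta_{k-1}=\theta_k/(\theta_k+\theta_{k-1})$ lie in $(1/2,1]$ and tend to $1/2$. For $k\ge1$, we have
\begin{equation}\label{eq:theta}
\theta_k^2=\theta_{k-1}^2+\theta_k,\qquad \frac{k+1}2\le\theta_k\le k,\qquad \lim_{k\to\infty}\frac{\theta_k}{k}=\frac12 .
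\end{equation}
The inclusion $u\in\partial_\eta f(w)$ means that $f(x)\ge f(w)+\inner{u}{x-w}-\eta$ for all $x$. Every convex $L$-smooth function satisfies
\begin{equation}\label{eq:coco}
f(x')\ge f(x)+\inner{\nabla f(x)}{x'-x}+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2\qquad\forall x,x'\in\R^n.
\end{equation}
If $F$ is a maximum of finitely many affine functions, then its Moreau envelope
\begin{equation}\label{eq:env}
x\mapsto\min_{p\in\R^n}\left\{F(p)+\frac12\|p-x\|^2\right\}
\end{equation}
is convex and $1$-smooth. Its gradient at $x$ is $x-p$, where $p$ attains the minimum. This gradient is a convex combination of the gradients of the affine functions.

\section{Restarted methods}

This section defines two classes of methods, checks that restart ACG has the required structure, and presents the algorithm that attains our bounds.

\subsection{Two classes of methods}\label{subsec:classes}

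At any moment of a run, let $g_1,\dots,g_i$ be all the gradients returned so far, and let
\[
\cG:=\left\{\beta_1g_1+\dots+\beta_ig_i:\ |\beta_1|+\dots+|\beta_i|\le1\right\}.
\]
This convex set equals $\{0\}$ at the start and grows during the run.

\begin{definition}\label{def:cycle}
A \emph{cycle} with \emph{center} $c\in\R^n$ and \emph{stepsize} $\lam\ge0$ is a nonempty sequence of consecutive queries, each of which lies in $c+\lam\cG$ when it is made. The method announces $c$ and $\lam$ before the first of these queries.
\end{definition}

The center may depend on the past in any way, and gradients from earlier cycles need not be discarded.

The \emph{double-loop class} $\cD(N,K,\Lambda)$ consists of the methods that make at most $N$ gradient queries, and whose queries split into at most $K$ cycles with stepsizes summing to at most $\Lambda$. Value queries must belong to the cycles but are not counted. The lengths and stepsizes of the cycles may be chosen adaptively.

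The \emph{nested class} $\cN_\kappa(T_1,\dots,T_m)$ is defined in terms of $N_l:=T_1\cdots T_l$. Its methods make $N_m$ gradient queries and no value queries. For each $1\le l\le m-1$, split the queries into consecutive groups of size $N_l$. Every such group must be a cycle with stepsize $\kappa N_l^2/L$, and we call it a \emph{level-$l$ cycle}. The quadratic scale is that of restart ACG, whose calls take ${\cal O}(\sqrt{\lam L})$ iterations.

In both classes the output is arbitrary. Stopping a method if necessary, we assume that it meets these requirements whatever answers it receives.

\subsection{Review of restart ACG}\label{subsec:review}

For problem \eqref{eq:prob}, the outer loop of \cite[Algorithm 2]{liang} starts from $w_0=z_0=0$. Iteration $k$ forms the prox center $\tz_k=(1-1/\theta_k)w_{k-1}+z_{k-1}/\theta_k$ and calls a subroutine to find $(\tw_k,u_k,\eta_k)$ with
\begin{equation}\label{eq:criterion}
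u_k\in\partial_{\eta_k}f(\tw_k),\qquad \|\lam u_k+\tw_k-\tz_k\|^2+2\lam\eta_k\le\sigma\|\tw_k-\tz_k\|^2 .
\end{equation}
It then sets $z_k=z_{k-1}-\lam\theta_ku_k$ and lets $w_k$ be the better of $w_{k-1}$ and $\tw_k$. The tolerance in \cite{liang} is $\sigma=0.9$. For every $\sigma\in(0,1]$, Theorem 3.8 of \cite{ms} (see also \cite[Theorem 2.5]{liang}) gives
\begin{equation}\label{eq:outer}
f(w_k)-f_*\le\frac{2d_0^2}{\lam k^2}.
\end{equation}

Each call to the ACG subroutine \cite[Algorithm 1]{liang} is a cycle with center $c=\tz_k$ and stepsize $\lam$. Indeed, in the notation of that paper, $x_0=y_0=c$, and the update rule and \cite[Lemma 2.2(c)]{liang} give
\[
\tilde y_{j+1}=\frac{\lam L\,\tilde x_j+\big(c-\lam\nabla f(\tilde x_j)\big)}{\lam L+1},\qquad
x_j=c-\lam\sum_{i<j}\frac{a_i}{\lam+A_j}\nabla f(\tilde x_i),
\]
where $a_i>0$ and $A_j=\sum_{i<j}a_i$. Moreover, $\tilde x_j$ is a convex combination of $x_j$ and $y_j$, and $y_{j+1}\in\{y_j,\tilde y_{j+1}\}$. By induction, all these points lie in $c+\lam\cG$.

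The null steps of a proximal bundle method also form a cycle. If the model is a maximum of cuts or of convex combinations of cuts, then every trial point equals $c-\lam\bar g$ for a convex combination $\bar g$ of past gradients. This holds whether or not the bundle is reset.

\subsection{The algorithm}\label{subsec:algorithm}

For the analysis only, define the convex function
\[
\hat f(y):=\sup_{x\in\R^n}\left\{f(x)+\inner{\nabla f(x)}{y-x}+\frac1{2L}\|\nabla f(x)\|^2\right\}\in(-\infty,+\infty].
\]
Taking $x=y$ gives the first relation below. The second follows from \eqref{eq:coco}, which says that for $y=x'-\nabla f(x')/L$ the supremum is attained at $x=x'$:
\begin{equation}\label{eq:fhat}
\hat f\ge f,\qquad \hat f\Big(x-\frac1L\nabla f(x)\Big)=f(x)-\frac1{2L}\|\nabla f(x)\|^2\quad\forall x\in\R^n .
\end{equation}
In particular, $\hat f(x_*)=f_*$ for every minimizer $x_*$ of $f$.

A \emph{$\lam$-step} is a procedure that takes a point $c$, makes gradient queries in $c+\lam\cG$, and returns $w\in c+\lam\cG$ and $u\in\cG$ such that
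\begin{equation}\label{eq:step}
\hat f(y)\ge\hat f(w)+\inner{u}{y-c}+\frac\lam2\|u\|^2\qquad\forall y\in\R^n.
\end{equation}
Inequality \eqref{eq:step} is criterion \eqref{eq:criterion} for $\hat f$ with $\sigma=1$. Let $\cS_0$ be the procedure that queries $c$ and returns $w=c-\nabla f(c)/L$ and $u=\nabla f(c)$. Taking $x=c$ in the definition of $\hat f(y)$ and using \eqref{eq:fhat}, we see that $\cS_0$ is a $(2/L)$-step. The A-HPE recursion turns any step into a longer one.

\begin{algorithm}[H]
\caption{Acceleration of a $\lam$-step $\cS$ with loop length $T$}\label{alg:acc}
\begin{algorithmic}
\REQUIRE a point $c\in\R^n$; set $w_0=z_0=c$
\FOR{$k=1,\dots,T$}
\STATE {\bf 1.} Set $\tz_k=(1-1/\theta_k)w_{k-1}+z_{k-1}/\theta_k$;
\STATE {\bf 2.} Call $\cS$ at $\tz_k$ to obtain $(w_k,u_k)$;
\STATE {\bf 3.} Set $z_k=z_{k-1}-\lam\theta_ku_k$.
\ENDFOR
\RETURN $w=w_T$ and $u=(c-z_T)/(\lam\theta_T^2)$
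\end{algorithmic}
\end{algorithm}

The next lemma is a standard A-HPE estimate, and its proof is given in the Appendix.

\begin{lemma}\label{lem:acc}
Algorithm~\ref{alg:acc} is a $(\lam\theta_T^2)$-step.
\end{lemma}

For $l\ge1$, let $\cS_l$ be Algorithm~\ref{alg:acc} applied to $\cS_{l-1}$ with loop length $T_l$, and set $\Theta_l:=\theta_{T_1}\cdots\theta_{T_l}$. The procedure $\cS_1$ is OGM without its special last step, and $\cS_2$ restarts it inside A-HPE.

\begin{proposition}\label{prop:upper}
For $\kappa\ge2$, the method that calls $\cS_m$ at the origin and outputs $w$ belongs to $\cN_\kappa(T_1,\dots,T_m)$ and satisfies $f(w)-f_*\le Ld_0^2/(4\Theta_m^2)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:acc}, $\cS_l$ is a $(2\Theta_l^2/L)$-step with $N_l$ queries. Since $\Theta_l\le N_l$, each call to $\cS_l$ is a cycle with stepsize $\kappa N_l^2/L$. Now apply \eqref{eq:fhat} and \eqref{eq:step} with $c=0$, $\lam=2\Theta_m^2/L$, and a minimizer $y=x_*$ of norm at most $d_0$. This gives
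\[
f(w)-f_*\le-\inner{u}{x_*}-\frac\lam2\|u\|^2\le\frac{d_0^2}{2\lam}.\qedhere
\]
\end{proof}

\section{Lower complexity bounds}

This section sets up a resisting oracle, shows how it exploits cycles, and then proves the two main theorems. Dividing $f$ by $L$ and multiplying all stepsizes by $L$, we assume $L=1$ everywhere except in the statements of those theorems and the remarks on them.

\subsection{A resisting oracle}\label{subsec:oracle}

Cut each cycle after every gradient query, and call the resulting nonempty parts \emph{rounds}. The set $\cG$ does not change until the last query of a round has been made. In the nested class, each query is a round. A \emph{block} is a sequence of consecutive rounds.

The oracle keeps a list of orthonormal \emph{directions} and a list of affine functions, called \emph{pieces}, whose gradients lie in the span of the directions. A \emph{fresh} direction is a unit vector orthogonal to all earlier directions and all centers announced so far. In our constructions, the number of directions and centers is bounded in terms of the parameters of the class. Hence a sufficiently large dimension $n$ can be fixed in advance.

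At the start of each round, after any new centers have been announced, the oracle adds one piece. It answers a query $x$ according to the envelope \eqref{eq:env} of the maximum $F$ of the current pieces. We call the minimizer $p$ in \eqref{eq:env} the \emph{trace} of the query. We will use the following facts.
\begin{itemize}
\item[(O1)] The vector $x-p$ is a convex combination of gradients of pieces. Hence a fresh direction is orthogonal to all earlier traces and to all queries of the round at whose start it is chosen.
\item[(O2)] If no later piece exceeds $F(p)$ at $p$, then the answer at $x$ is also correct for the envelope of the final maximum. Indeed, $p$ remains the minimizer in \eqref{eq:env}, with the same value.
\end{itemize}

The pieces are assembled from parts. A \emph{strategy} for a block acts at the start of each round $i$ of the block. It may choose fresh directions, which it then \emph{owns}, and it proposes an affine function $\varphi_i$ whose gradient lies in the span of the directions it owns. The oracle adds the piece $\varphi_i+\chi_i$, where $\chi_i$ is an affine function whose gradient is a combination of directions that the strategy does not own. A strategy may run other strategies on sub-blocks, and it then owns their directions too.

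\begin{definition}\label{def:loss}
A block \emph{admits loss} $C>0$ if, for every \emph{slope} $M\ge0$, there is a strategy with the following properties. They must hold for all earlier pieces, all $\chi_i$, and every behavior that the method is allowed in the block.
\begin{itemize}
\item[(a)] $\varphi_i(0)\le0$ for all $i$.
\item[(b)] If $p$ is the trace of a query in round $i$, then $\varphi_i(p)\ge-CM^2$, and $\varphi_{i'}(p)\le\varphi_i(p)$ for all later rounds $i'$ of the block.
\item[(c)] At the end of the block, the span of the owned directions contains a vector $v$ with $\|v\|\le1$ and $\inner{\nabla\varphi_i}{v}\le-M$ for all $i$.
\end{itemize}
\end{definition}

Thus the proposed functions all decrease at rate at least $M$ along one direction, but the traces descend by at most $CM^2$. By (a) and (O1),
\begin{equation}\label{eq:past}
\varphi_i(p)\le0\quad\text{for every trace $p$ that precedes the block.}
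\end{equation}

\begin{lemma}\label{lem:round}
A single round admits loss $1$.
\end{lemma}

\begin{proof}
Choose a fresh direction $e$, propose $\varphi(x)=-M\inner ex$, and take $v=e$. Properties (a) and (c) are clear. The gradient of each current piece has component $0$ or $-M$ along $e$. By (O1), each query $x$ of the round satisfies $\inner ex=0$ and $\inner{e}{x-p}\ge-M$. Hence $\inner ep\le M$ and $\varphi(p)\ge-M^2$.
\end{proof}

Given a sequence $0<P_1<P_2<\cdots$, define
\begin{equation}\label{eq:q}
q_j:=\frac{P_{j+1}}{P_j(P_{j+1}-P_j)},\qquad Q_J:=\sum_{j=1}^Jq_j,\qquad\text{so that}\quad \frac1{P_j^2q_j}=\frac1{P_j}-\frac1{P_{j+1}}.
\end{equation}
We use two such sequences. The second is the one from \cite{drori}, and the short verification is in the Appendix.

\begin{lemma}\label{lem:seq}
The following statements hold for every $J\ge1$:
\begin{itemize}
\item[(a)] if $P_j=j$ for all $j$, then $Q_J\le J+2\sqrt J$;
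\item[(b)] if $P_1>0$ and $P_{j+1}=2\theta_jP_j/(2\theta_j-1)$ for all $j$, then $Q_JP_{J+1}=4\theta_J^2$.
\end{itemize}
\end{lemma}

The next result converts a small loss into a lower bound.

\begin{proposition}\label{prop:convert}
Suppose that the run of a method splits into at most $J$ blocks, each admitting loss $C\ge1$. Then its worst-case error is at least $d_0^2/(4C\theta_{J+1}^2)$.
\end{proposition}

\begin{proof}
Regard the output $\hat x$ as the center and only query of one more cycle. By Lemma~\ref{lem:round}, this cycle is a block admitting loss $C$, so there are at most $J+1$ blocks. Take the sequence of Lemma~\ref{lem:seq}(b), with $P_1$ chosen so that $CQ_{J+1}=d_0^2$, and let $\rho_j=\sqrt{Cq_j}$. In block $j$, run the strategy with slope $M_j=1/(P_j\rho_j)$ and take $\chi_i\equiv1/P_j$. At the end, add the zero function as a last piece, and let $f$ be the envelope of the final maximum.

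Let $p$ be a trace in block $j$. By \eqref{eq:q}, we have $CM_j^2=1/P_j-1/P_{j+1}$. So Definition~\ref{def:loss}(b) shows that the piece of the current round is at least $1/P_{j+1}$ at $p$, and that later pieces of block $j$ do not exceed it there. By \eqref{eq:past}, the pieces of later blocks are at most $1/P_{j+1}$ at $p$, and so is the zero function. Hence, by (O2), all answers are those of $f$. The same estimate at the trace of $\hat x$ gives $f(\hat x)\ge1/P_{J+2}$.

Let $v_j$ be the vector in Definition~\ref{def:loss}(c) for block $j$, and let $x_*=\sum_j\rho_jv_j$. The $v_j$ are mutually orthogonal, so $\|x_*\|^2\le CQ_{J+1}=d_0^2$. Each piece of block $j$ is at most $1/P_j-\rho_jM_j=0$ at $x_*$. Since $f\ge0$, it follows that $f(x_*)=f_*=0$. Therefore
\[
f(\hat x)-f_*\ge\frac1{P_{J+2}}=\frac{d_0^2}{CQ_{J+1}P_{J+2}}=\frac{d_0^2}{4C\theta_{J+1}^2}.\qedhere
\]
\end{proof}

\subsection{Blocks made of cycles}\label{subsec:clock}

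The proof above places successive blocks on decreasing constant levels. For a block made of cycles, we place the sub-blocks on lines in one additional coordinate, which we call the \emph{clock}. A line that decreases along the clock supplies part of the required slope, so its sub-block needs a smaller slope and loses less. The method can set the clock freely at each center, but can hardly move it during a cycle. The following lemma selects the lines for one cycle.

\begin{lemma}\label{lem:levels}
Let $S,\gamma>0$, let $\{P_j\}$ and $\{q_j\}$ be as in \eqref{eq:q}, and let $a:(0,S]\to[0,\infty)$ be a nonincreasing step function. Then there exist $S\ge s_1\ge s_2\ge\dots\ge0$ such that $a>0$ on $(0,s_1]$ and, for every $j\ge1$,
\begin{equation}\label{eq:levels}
\int_{s_j}^S\frac{a(r)}{r^2}\,dr\le\gamma P_j,\qquad \int_{s_{j+1}}^{s_j}a(r)\,dr\ge\frac{\gamma s_j^2}{q_j}.
\end{equation}
\end{lemma}

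\begin{proof}
If $a\equiv0$, take $s_j=0$ for all $j$. Otherwise, $\Pi(s):=\int_s^Sa(r)r^{-2}dr$ is continuous and nonincreasing, vanishes at $S$, and tends to infinity as $s\downarrow0$. Choose $s_j$ with $\Pi(s_j)=\gamma P_j$. These numbers decrease, and $\Pi(s_1)>0$ implies that $a>0$ on $(0,s_1]$.

Since $a$ is nonincreasing, we have $\Pi(r)\le a(r)/r$. Thus $(r\Pi(r))'=\Pi(r)-a(r)/r\le0$ outside a finite set, and so $r\Pi(r)\ge\gamma s_jP_j$ for $0<r\le s_j$. For all but finitely many such $r$,
\[
a(r)=\big(r\Pi(r)\big)^2\Big(\frac1\Pi\Big)'(r)\ge(\gamma s_jP_j)^2\Big(\frac1\Pi\Big)'(r).
\]
Integrating over $[s_{j+1},s_j]$ and using \eqref{eq:q}, we obtain
\[
\int_{s_{j+1}}^{s_j}a(r)\,dr\ge\gamma s_j^2P_j^2\Big(\frac1{P_j}-\frac1{P_{j+1}}\Big)=\frac{\gamma s_j^2}{q_j}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:clock}
Let $\{P_j\}$ and $\{Q_J\}$ be as in \eqref{eq:q}. Suppose that a block consists of cycles $k=1,2,\dots$ with centers $c_k$ and stepsizes $\lam_k$, and that cycle $k$ consists of $J_k$ sub-blocks, each admitting loss $C$. The method may choose these data adaptively, subject to bounds
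\[
\sum_kP_{J_k+1}\le\bar P,\qquad\sum_kQ_{J_k}\le\bar Q,\qquad\sum_k(\lam_k+1)\le\bar\Lambda
\]
that are known in advance. Then, for every $\delta\in(0,1)$, the block admits loss
\begin{equation}\label{eq:loss}
C':=\frac{C\bar P\bar Q}{4(1-\delta)^2}+\frac{2\bar\Lambda}{\delta^2}.
\end{equation}
\end{proposition}

\begin{proof}
For $M=0$, propose the zero function in every round. For $M>0$, choose a fresh direction $e$ and set
\[
t(x):=\frac{\inner ex}{\sqrt\delta},\qquad S:=\frac M\delta,\qquad\gamma:=\frac{C\bar Q}{1-\delta},\qquad\rho_j:=\sqrt{\frac{Cq_j}{\gamma}}.
\]
For a step function $U:(0,S]\to[0,\infty)$ and $s\in[0,S]$, define the line
\[
\ell^U_s(\tau):=-M\tau+\int_0^s\big(\tau-U(r)\big)\,dr,\qquad\tau\in\R .
\]
Its slope is $s-M$, its value at $0$ is nonpositive, and increasing $U$ can only lower it.

\emph{Step 1: the clock during a cycle.} Every proposed function will be the sum of some $\ell_s^U(t(\cdot))$ and an affine function with gradient orthogonal to $e$. Hence the gradient $g$ of every current piece satisfies $|t(g)|\le S/\delta$. By (O1) and Definition~\ref{def:cycle}, every trace $p$ in cycle $k$ then satisfies
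\begin{equation}\label{eq:window}
\tau_k^-\le t(p)\le\tau_k^+,\qquad\text{where}\quad\tau_k^\pm:=t(c_k)\pm\Delta_k,\quad\Delta_k:=\frac{(\lam_k+1)M}{\delta^2}.
\end{equation}

\emph{Step 2: the strategy.} We maintain nondecreasing step functions $0\equiv U_0\le U_1\le\cdots$ on $(0,S]$. At the start of cycle $k$, apply Lemma~\ref{lem:levels} to
\[
a_k:=\max\{\tau_k^--U_{k-1},0\}
\]
to obtain numbers $s_{k,1}\ge s_{k,2}\ge\cdots$, and write $\ell_{k,j}:=\ell^{U_{k-1}}_{s_{k,j}}$. In sub-block $j$ of cycle $k$, run the strategy of that sub-block with slope $M_{k,j}:=s_{k,j}/\rho_j$. When it proposes $\tilde\varphi_i$, propose
\[
\varphi_i(x):=\ell_{k,j}(t(x))+\tilde\varphi_i(x).
\]
This is allowed, since the strategy of the sub-block does not own $e$. When the cycle ends, let $\bar s_k:=s_{k,J_k+1}$ and set
\begin{equation}\label{eq:update}
U_k:=U_{k-1}\ \text{ on }(0,\bar s_k],\qquad U_k:=\max\{U_{k-1},\tau_k^+\}\ \text{ on }(\bar s_k,S].
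\end{equation}

\emph{Step 3: properties (a) and (c).} Property (a) holds because both summands of $\varphi_i$ are nonpositive at the origin. For (c), let $v_{k,j}$ be the vector given by sub-block $j$ of cycle $k$, and let $v=\sqrt\delta\,e+\sum_{k,j}\rho_jv_{k,j}$. Then $t(v)=1$ and $\|v\|^2\le\delta+C\bar Q/\gamma=1$. For a round $i$ in that sub-block,
\[
\inner{\nabla\varphi_i}{v}\le(s_{k,j}-M)-\rho_jM_{k,j}=-M.
\]

\emph{Step 4: comparison with later functions.} Let $p$ be a trace in round $i$, lying in sub-block $j$ of cycle $k$, and let $\tau=t(p)$. On $(0,s_{k,1}]$ we have $\tau-U_{k-1}\ge a_k>0$, by \eqref{eq:window} and Lemma~\ref{lem:levels}. Hence \eqref{eq:levels} gives, for every $j'\ge1$,
\[
\ell_{k,j'}(\tau)-\ell_{k,j'+1}(\tau)\ge\frac{\gamma s_{k,j'}^2}{q_{j'}}=CM_{k,j'}^2 .
\]
Since $\tilde\varphi_i(p)\ge-CM_{k,j}^2$, it follows that
\begin{equation}\label{eq:chain}
\varphi_i(p)\ge\ell_{k,j+1}(\tau)\ge\dots\ge\ell_{k,J_k+1}(\tau)=\ell^{U_k}_{\bar s_k}(\tau).
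\end{equation}
By \eqref{eq:window} and \eqref{eq:update}, the function $\tau-U_k$ is positive on $(0,\bar s_k]$ and nonpositive on $(\bar s_k,S]$. So $s=\bar s_k$ maximizes $\ell_s^{U_k}(\tau)$, and \eqref{eq:chain} yields
\begin{equation}\label{eq:future}
\varphi_i(p)\ge\ell_s^{U_{k'}}(\tau)\qquad\forall s\in[0,S],\ \ \forall k'\ge k.
\end{equation}
Now let $i'>i$. If $i'$ is in the same sub-block as $i$, then $\varphi_{i'}(p)\le\varphi_i(p)$ by property (b) of the sub-block. Otherwise, $\tilde\varphi_{i'}(p)\le0$ by \eqref{eq:past}. The same inequality then follows from \eqref{eq:chain} if $i'$ is in cycle $k$, and from \eqref{eq:future} if it is in a later cycle.

\emph{Step 5: the loss.} Let $U$ be the last of the functions $U_k$. Taking $s=M$ in \eqref{eq:future} gives $\varphi_i(p)\ge-\int_0^MU(r)\,dr$. It remains to bound this integral by $C'M^2$. By \eqref{eq:update},
\[
U_k-U_{k-1}\le a_k\mathbf 1_{(\bar s_k,S]}+2\Delta_k.
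\]
Let $D:=2\sum_k\Delta_k\le2\bar\Lambda M/\delta^2$ and $V:=\max\{U-D,0\}$. Then $V\le\sum_ka_k\mathbf 1_{(\bar s_k,S]}$, and the first inequality in \eqref{eq:levels} gives
\[
\int_0^S\frac{V(r)}{r^2}\,dr\le\gamma\sum_kP_{J_k+1}\le\gamma\bar P.
\]
The step function $V$ is nonnegative and nondecreasing, and it vanishes near $0$ because this integral is finite. So, outside a finite set, $V$ is a nonnegative combination of indicators $\mathbf 1_{(b,S]}$ with $0<b<S$. Each indicator satisfies
\[
\int_0^M\mathbf 1_{(b,S]}(r)\,dr\le\frac{M^2}{4(1-\delta)}\int_0^S\frac{\mathbf 1_{(b,S]}(r)}{r^2}\,dr.
\]
Indeed, the left side is zero if $b\ge M$. If $b<M$, then $M-b\le M^2/(4b)$ and $1/b-1/S\ge(1-\delta)/b$. By linearity the same inequality holds for $V$, and hence
\[
\int_0^MU(r)\,dr\le\frac{M^2\gamma\bar P}{4(1-\delta)}+MD\le C'M^2.\qedhere
\]
\end{proof}

\subsection{Complexity analysis}\label{subsec:main}

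We can now prove the two main results. The first allows adaptive cycles and uncounted value queries.

\begin{theorem}\label{thm:double}
Let $N\to\infty$, and let $K\ge1$ and $\Lambda\ge0$ depend on $N$ so that $K/N\to0$ and $L\Lambda/N^2\to0$. Then
\[
\cE\big(\cD(N,K,\Lambda)\big)\ge(4-o(1))\frac{Ld_0^2}{N^2}.
\]
\end{theorem}

\begin{proof}
Fix an integer $J\ge1$ and $\delta\in(0,1)$. A run has at most $N+K$ rounds. Split it into at most $J$ blocks by cutting after every $R:=\lceil(N+K)/J\rceil$ rounds. The part of a cycle that lies in a block is again a cycle, with the same center and stepsize. So each block consists of at most $K$ cycles, whose numbers of rounds $J_k$ sum to at most $R$.

Apply Proposition~\ref{prop:clock} with the rounds as sub-blocks, $C=1$, and $P_j=j$. By Lemma~\ref{lem:seq}(a) and the Cauchy--Schwarz inequality, we may take
\[
\bar P=R+K,\qquad\bar Q=R+2\sqrt{RK},\qquad\bar\Lambda=\Lambda+K.
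\]
The loss \eqref{eq:loss} satisfies $C'\ge1$, and the hypotheses imply that $C'/N^2\to1/(4J^2(1-\delta)^2)$. Proposition~\ref{prop:convert} therefore gives
\[
\liminf_{N\to\infty}\frac{N^2}{d_0^2}\,\cE\big(\cD(N,K,\Lambda)\big)\ge\frac{(1-\delta)^2J^2}{\theta_{J+1}^2}.
\]
By \eqref{eq:theta}, the right side tends to $4$ as $\delta\to0$ and $J\to\infty$.
\end{proof}

The constant $4$ cannot be increased. With loop lengths $T_1,T_2\to\infty$ and $N=T_1T_2$, the method $\cS_2$ lies in $\cD(N,T_2,2T_2T_1^2/L)$. These parameters satisfy both hypotheses, and the error is at most $4Ld_0^2/N^2$ by Proposition~\ref{prop:upper}. Neither hypothesis can be dropped. The method $\cS_1$ with $T_1=N$ has error at most $Ld_0^2/N^2$, and it lies in both $\cD(N,N,0)$ and $\cD(N,1,2N^2/L)$.

The second result follows by applying Proposition~\ref{prop:clock} once for each level of cycles.

\begin{theorem}\label{thm:nested}
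Fix $m\ge2$ and $\kappa\ge2$. As $\min\{T_2,\dots,T_m\}\to\infty$, uniformly in $T_1\ge1$,
\[
\cE\big(\cN_\kappa(T_1,\dots,T_m)\big)=(1-o(1))\frac{Ld_0^2}{4\,\theta_{T_1}^2\cdots\theta_{T_m}^2}.
\]
If also $T_1\to\infty$, this equals $(1+o(1))\,4^{m-1}Ld_0^2/N^2$, where $N=T_1\cdots T_m$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}, and the last statement follows from \eqref{eq:theta}. For the lower bound, let $R_l:=\lceil\sqrt{T_l}\,\rceil$ for $2\le l\le m$. By \eqref{eq:theta},
\begin{equation}\label{eq:sqrt}
R_l\theta_{R_l}=(1+o(1))\theta_{T_l},\qquad R_l\theta_{R_l+1}=(1+o(1))\theta_{T_l}.
\end{equation}
Here and below, no $o(1)$ term depends on $T_1$. We show by induction on $l=1,\dots,m-1$ that a block of at most $R_{l+1}$ consecutive level-$l$ cycles admits a loss
\begin{equation}\label{eq:Cl}
C_l\le(1+o(1))R_{l+1}^2\Theta_l^2 .
\end{equation}

First split a level-$l$ cycle into at most $J$ sub-blocks that each admit a loss $C$. For $l=1$, use single queries, so that $J=T_1$ and $C=1$. For $l\ge2$, use groups of at most $R_l$ level-$(l-1)$ cycles, so that $J=R_l$ and $C=C_{l-1}$. In both cases,
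\[
C\theta_J^2\le(1+o(1))\Theta_l^2 .
\]
This is immediate for $l=1$, and it follows from \eqref{eq:sqrt} and the induction hypothesis for $l\ge2$.

Now write $R=R_{l+1}$, and apply Proposition~\ref{prop:clock} with the sequence of Lemma~\ref{lem:seq}(b) and
\[
\bar P=RP_{J+1},\qquad\bar Q=RQ_J,\qquad\bar\Lambda=R(\kappa N_l^2+1),\qquad\delta=R^{-1/3}.
\]
We have $\bar P\bar Q=4R^2\theta_J^2$, and $N_l\le2^l\Theta_l$ by \eqref{eq:theta}. Hence the resulting loss $C_l$ satisfies
\[
1\le C_l\le\frac{R^2C\theta_J^2}{(1-R^{-1/3})^2}+2(\kappa+1)4^lR^{5/3}\Theta_l^2,
\]
which proves \eqref{eq:Cl}.

Finally, the whole run splits into at most $R_m$ blocks of at most $R_m$ level-$(m-1)$ cycles. By Proposition~\ref{prop:convert}, \eqref{eq:Cl}, and \eqref{eq:sqrt}, the worst-case error is at least
\[
\frac{d_0^2}{4C_{m-1}\theta_{R_m+1}^2}\ge(1-o(1))\frac{d_0^2}{4\Theta_m^2}.\qedhere
\]
\end{proof}

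\section{Consequences for multi-step implementations of A-HPE}

This section applies the two theorems to restart ACG and to its comparison with FISTA.

\subsection{The best leading constant of restart ACG}

\begin{corollary}\label{cor:acg}
Fix $L$, $d_0$, $\sigma\in(0,1]$, and $\kappa\ge2$. Let $\eps\to0$, and let $\lam$ depend on $\eps$ so that $\lam L\to\infty$ and $\lam\eps/d_0^2\to0$. Consider the outer loop of Subsection~\ref{subsec:review} with a deterministic subroutine whose queries and returned point $\tw_k$ lie in $\tz_k+\kappa\lam\cG$. Then the following statements hold:
\begin{itemize}
\item[(a)] for every such subroutine, at least $(2-o(1))\sqrt Ld_0/\sqrt{\eps}$ gradients are needed in the worst case to obtain an iterate with $f(w_k)-f_*\le\eps$;
\item[(b)] if $\sigma=1$, there is such a subroutine for which $(2+o(1))\sqrt Ld_0/\sqrt{\eps}$ gradients suffice.
\end{itemize}
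\end{corollary}

\begin{proof}
Let $K:=\lceil\sqrt2d_0/\sqrt{\lam\eps}\,\rceil$, which tends to infinity. By \eqref{eq:outer}, $f(w_K)-f_*\le\eps$.

(a) Fix $\alpha\in(0,2)$ and let $N:=\lfloor\alpha\sqrt Ld_0/\sqrt{\eps}\rfloor$. Stop the method after $K$ outer iterations or just before gradient query $N+1$, whichever comes first, and output the last $w_k$. The stopped method lies in $\cD(N,K,\kappa K\lam)$. Moreover,
\[
\frac KN={\cal O}\Big(\frac1{\sqrt{\lam L}}\Big)\to0,\qquad\frac{L\kappa K\lam}{N^2}={\cal O}\Big(\frac{\sqrt{\lam\eps}}{d_0}\Big)\to0.
\]
Since $4/\alpha^2>1$, Theorem~\ref{thm:double} gives, for all small $\eps$, an instance on which the output has error greater than $\eps$. On this instance the run must have been stopped by the gradient budget. As $f(w_k)$ is nonincreasing, no iterate $w_k$ obtained with $N$ gradients is an $\eps$-solution. Letting $\alpha\uparrow2$ proves (a).

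(b) Use $\cS_1$ with $T_1=\lceil\sqrt{2(\lam L+1)}\,\rceil$. By \eqref{eq:theta}, its parameter $2\theta_{T_1}^2/L$ is at least $\lam+1/L$, and it is at most $2\lam$ for small $\eps$. Taking $y=x-\nabla f(x)/L$ in \eqref{eq:step} and using \eqref{eq:fhat}, we obtain
\[
f(x)\ge f(w)+\inner u{x-c}+\frac\lam2\|u\|^2+\frac1{2L}\|\nabla f(x)-u\|^2\qquad\forall x\in\R^n.
\]
Hence $u\in\partial_\eta f(w)$ for $\eta=\inner u{c-w}-\lam\|u\|^2/2$. This $\eta$ satisfies $\|\lam u+w-c\|^2+2\lam\eta=\|w-c\|^2$, so \eqref{eq:criterion} holds with $\sigma=1$. The total number of gradients is $KT_1=(2+o(1))\sqrt Ld_0/\sqrt{\eps}$.
\end{proof}

By Subsection~\ref{subsec:review}, part (a) covers the ACG subroutine of \cite{liang} and cutting-plane subroutines with any amount of memory. Changing the outer extrapolation cannot help either, as long as the hypotheses of Theorem~\ref{thm:double} hold, since that theorem allows arbitrary centers.

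\subsection{Comparison with single-step methods}

Take $m=2$ and fix the inner length $T_1=T$. As the number $N$ of gradients grows, Theorem~\ref{thm:nested} shows that the minimax error of the nested class is asymptotic to $(T/\theta_T)^2Ld_0^2/N^2$. Some rounded values of the constant are
\[
\begin{array}{c|cccccc}
T&1&2&3&4&10&T\to\infty\\\hline
(T/\theta_T)^2&1&1.53&1.87&2.12&2.83&4
\end{array}
\]
For $T=1$ the class contains every method with $N$ gradient queries and no value queries, and we recover the asymptotic form of Drori's theorem. A second inner step already has a strictly positive cost.

Since $\theta_4<4/\sqrt2$ and $\theta_k-\theta_{k-1}\le2/3$ for $k\ge2$, we have $(T/\theta_T)^2>2$ for every $T\ge4$. On the other hand, FISTA guarantees an error of at most $2Ld_0^2/(N+1)^2$ \cite{fista}. So, for fixed $T\ge4$ and $\kappa\ge2$ and all large $T_2$, every method in $\cN_\kappa(T,T_2)$ has a larger worst-case error than FISTA with the same number of gradients. The practical advantage of multi-step implementations discussed in \cite{liang} is compatible with this conclusion. It cannot, however, be explained by their worst-case gradient complexity on \eqref{eq:prob} in these regimes.

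\section{Concluding remarks}

For problem \eqref{eq:prob} and $1/L\ll\lam\ll d_0^2/\eps$, changing the subroutine and tolerance of restart ACG lowers its leading constant from $4\sqrt3$ to $2$. No deterministic subroutine whose calls are cycles with stepsize ${\cal O}(\lam)$ lowers it further. In the nested class with all loops long, each further loop costs another factor of $2$.

Several questions remain open. For composite problems, our lower bound and the estimates of \cite{bl} place the best constant between $2$ and $2\sqrt2$. Our proofs do not cover randomized methods, or subroutines that leave the set in Definition~\ref{def:cycle}, as warm-started ones may. It would also be interesting to know whether each loop halves the exponent of the optimal linear rate when $f$ is strongly convex.

\appendix

\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Let $\lam'=\lam\theta_T^2$. We first show by induction that $w_k,z_k\in c+\lam\theta_k^2\cG$. If this holds for $k-1$, then $\tz_k\in c+\lam\theta_{k-1}^2\cG$. So $w_k$ and the queries of the $k$-th call lie in $c+\lam(\theta_{k-1}^2+1)\cG$, while $z_k$ lies in $c+\lam(\theta_{k-1}^2+\theta_k)\cG$. By \eqref{eq:theta}, both sets are contained in $c+\lam\theta_k^2\cG$. Hence $w$ and all queries lie in $c+\lam'\cG$, and $u\in\cG$.

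Next fix $y$ with $\hat f(y)<\infty$. By \eqref{eq:step}, $\hat f(w_k)$ is finite for $k\ge1$. For the $k$-th call, add \eqref{eq:step} at $w_{k-1}$ with weight $\theta_{k-1}^2$ and at $y$ with weight $\theta_k$, omitting the former when $k=1$. Since $\theta_k^2\tz_k=\theta_{k-1}^2w_{k-1}+\theta_kz_{k-1}$, we get
\begin{align*}
\theta_k^2\big[\hat f(w_k)-\hat f(y)\big]-\theta_{k-1}^2\big[\hat f(w_{k-1})-\hat f(y)\big]
&\le-\theta_k\inner{u_k}{y-z_{k-1}}-\frac{\lam\theta_k^2}2\|u_k\|^2\\
&=\frac1{2\lam}\big(\|y-z_{k-1}\|^2-\|y-z_k\|^2\big).
\end{align*}
Summing over $k$ and using $z_T=c-\lam'u$, we conclude that
\[
\hat f(w)-\hat f(y)\le\frac{\|y-c\|^2-\|y-c+\lam'u\|^2}{2\lam'}=-\inner u{y-c}-\frac{\lam'}2\|u\|^2.
\]
This is \eqref{eq:step} with $\lam'$ in place of $\lam$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
(a) Here $q_j=1+1/j\le1+1/\sqrt j$, and $\sum_{j\le J}j^{-1/2}\le2\sqrt J$.

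(b) Here $q_j=2\theta_j/P_j$. The identity $Q_j=4\theta_j^2/P_{j+1}$ is trivial for $j=0$. If it holds for $j-1$, then \eqref{eq:theta} gives
\[
Q_j=\frac{4\theta_{j-1}^2+2\theta_j}{P_j}=\frac{2\theta_j(2\theta_j-1)}{P_j}=\frac{4\theta_j^2}{P_{j+1}}.\qedhere
\]
\end{proof}

\end{document}
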